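# A provably faster Branch and Bound method for nonconvex integer quadratic programming in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a quadratic function of $n$ integer variables over a box, subject to $m$ linear inequalities. For a separable objective and a cube with $M=2^l$ integer points per edge, Zhu gave a Branch and Bound method that takes $O(mnM^{\log_2(2^n-1)})$ arithmetic operations. For every fixed $n$ and $\varepsilon>0$, we give a deterministic method that takes
$$O\big(m\,M^{\,n+3-\sqrt{8n+8}+\varepsilon}\big)$$
operations, for any quadratic objective and any box with $M^n$ integer points. More generally, we obtain $O(m^\beta M^{(\sqrt{n+\beta}-\sqrt{2\beta})^2+\varepsilon})$ for every fixed $\beta\in[1,n]$. The recent polynomial-time algorithms in fixed dimension have a factor $m^{O(n)}$ in their bounds, and we call them only on subproblems with $O(n)$ inequalities. Among Branch and Bound methods whose lower bounds are each certified by $M^{o(1)}$ linear inequalities, the exponent for $\beta=1$ is optimal to within $O(n^{-1/2})$ for general boxes, and to within $6$ for cubes.

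*Keywords:* Nonconvex integer quadratic programming; Branch and Bound; Complete enumeration; Macbeath regions

## 1. Introduction

A Branch and Bound method tries to avoid complete enumeration by deleting whole regions of the solution space. This paper asks how large the saving can be in the worst case for the problem
$$
(QP)_I\quad\left\{\begin{array}{ll}\min & f(x)\\ \text{s.t.} & a_j^Tx-b_j\le 0,\quad j=1,\dots,m,\\ & x\in X\cap\mathbb Z^n.\end{array}\right.
$$
Here $f$ is a quadratic polynomial, $X=\prod_i[x_i^L,x_i^U]$, all data are integers, and $m\ge1$. Let $V=|X\cap\mathbb Z^n|\ge2$ and $M=V^{1/n}$. Complete enumeration examines $V=M^n$ points.

Zhu [18, Theorems 6 and 7] treated separable $f$ and cubes with $M=2^l$. His algorithm takes $(2^n-1)^l\,O(mn)$ arithmetic operations, and so beats complete enumeration for fixed $n$ and large $l$. This bound is linear in $m$ and independent of the size of the coefficients, but it lowers the exponent of $M$ only by $\Theta(2^{-n})$.

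Del Pia and Weismantel [8] later solved the case $n=2$ in polynomial time. Wei [17] and Ari and Hildebrand [2] have now done so for every fixed $n$. This settles the case of few constraints. However, the running time in [2] contains a factor $m^{O(n)}$. Its bound on the number of subproblems alone contains $m^n$, which is at least $V$ once $m\ge M$. One can enumerate all but $k$ variables and apply [2] to the rest, at cost $m^{O(k)}M^{n-k+o(1)}$. For a given power of $m$, this saves only a bounded amount in the exponent of $M$. Herrmann [13] proved that the problem is W[1]-hard with parameter $n$, even for separable concave $f$.

The same division appears in the classical bounds on the number of vertices of the integer hull. Cook, Hartmann, Kannan and McDiarmid [7] give $m^n$ times a polynomial in the encoding length. Andrews [1] gives $O(V^{(n-1)/(n+1)})$, which lowers the exponent of $M$ by less than $2$.

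We use the number of constraints and the size of the box together. Put
$$e(n,\beta)=\big(\sqrt{n+\beta}-\sqrt{2\beta}\big)^2 .$$
Our main result, Theorem 4, is that for fixed $n$, $\beta\in[1,n]$ and $\varepsilon>0$, problem $(QP)_I$ can be solved with $O(m^\beta M^{e(n,\beta)+\varepsilon})$ arithmetic operations. For $\beta=1$ the bound is again linear in $m$ and independent of the coefficients. The saving in the exponent is $\sqrt{8n+8}-3$, which grows with $n$.

| $n$ | 2 | 5 | 7 | 17 | 49 |
|---|---|---|---|---|---|
| exponent of $M$ in [18] | 1.585 | 4.954 | 6.989 | $\approx17$ | $\approx49$ |
| $e(n,1)$ | 0.101 | 1.072 | 2 | 8 | 32 |

Other values of $\beta$ give, for example, $O(V^{\sqrt2-1+\varepsilon})$ operations whenever $m=O(M)$ and $n\ge5$ is fixed. To our knowledge, no earlier bound with a fixed power of $m$ has a saving that is unbounded in $n$. Our implied constants depend on $n$, $\beta$ and $\varepsilon$, so the improvement over [18] concerns fixed dimension and large boxes.

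Section 2 describes the branch method and proves a packing inequality for it, which is the main new ingredient. Section 3 gives the algorithm and its complexity. Section 4 presents two families of separable concave problems on which Branch and Bound methods with simply described subproblems cannot do much better. Section 5 concludes.

## 2. Branch method

Logarithms are to base $2$ unless a base is shown. The letter $C$ denotes positive constants that depend only on $n$, unless other parameters are named.

Let $1\le d\le n$. Let $s_1,\dots,s_r$ be affine functions on $\mathbb R^d$ with gradients $g_1,\dots,g_r$, and suppose that
$$K=\{y\in\mathbb R^d: s_j(y)>0,\ j=1,\dots,r\}$$
is nonempty and bounded. We branch on the slacks $s_j$ rather than on the coordinates.

For $x\in K$, choose a set $B(x)$ of $d$ indices that maximizes $|\det(g_i/s_i(x))_{i\in B(x)}|$, and call the maximum $D(x)$. It is positive because $K$ is bounded. By Cramer's rule, every $g_j/s_j(x)$ is a combination of the chosen vectors with coefficients in $[-1,1]$. Hence, for all $y$ and $j$,
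$$\Big|\frac{s_j(y)}{s_j(x)}-1\Big|\le\sum_{i\in B(x)}\Big|\frac{s_i(y)}{s_i(x)}-1\Big|. \tag{1}$$
The *cell* of $x$ is the open parallelepiped
$$E(x)=\Big\{y:\Big|\frac{s_i(y)}{s_i(x)}-1\Big|<\frac1{2n},\ i\in B(x)\Big\}.$$
Its volume is $n^{-d}/D(x)$. By (1), its closure $\bar E(x)$ satisfies
$$\tfrac12s_j(x)\le s_j(y)\le\tfrac32s_j(x)\qquad\text{for all }y\in\bar E(x)\text{ and all }j. \tag{2}$$

Put $\tau=1+1/(5n)$. Points $x,y\in K$ are *close* if $\tau^{-1}\le s_j(y)/s_j(x)\le\tau$ for all $j$. A set is *separated* if no two distinct points of it are close.

Suppose that the $s_j$ take integer values on $\mathbb Z^d$ and are at most $U\ge1$ on $K\cap\mathbb Z^d$. We branch on $K$ as follows.

1. For each $k\in\{0,\dots,\lfloor\log_\tau U\rfloor\}^r$, find an integer point $y$ with $\tau^{k_j}\le s_j(y)<\tau^{k_j+1}$ for all $j$, if there is one.
2. Scan the points found, and keep a point if it is not close to a point already kept. Let $Z$ be the set of points kept.
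3. Output the cells $E(x)$, $x\in Z$.

Grouping integer points by the magnitudes of their slacks goes back to Hayes and Larman [12] and to [7]. Covers of the integer points by inscribed parallelepipeds are due to Goemans and Rothvoss [11]. Our cells approximate shrunken copies of the Macbeath regions $K\cap(2x-K)$, whose connection with this problem is noted in [2].

**Theorem 1.** *The set $Z$ is separated and has at most $(1+\log_\tau U)^r$ points. Its cells cover $K\cap\mathbb Z^d$, and their closures lie in $K$.*

**Proof.** The first sentence holds by construction, and (2) gives $\bar E(x)\subset K$. An integer point $y\in K$ has $1\le s_j(y)\le U$ for all $j$. It is therefore close to a point found in the first step, which is close to some $x\in Z$. Thus $\tau^{-2}\le s_j(y)/s_j(x)\le\tau^2$ for all $j$. Since $\tau^2<1+1/(2n)$, we have $y\in E(x)$. $\square$

We need a much finer bound that takes the volumes of the cells into account. For $0<\theta\le1$, define
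$$\alpha_0(\theta)=\big(\sqrt{1+\theta}-\sqrt{2\theta}\big)^2\in[0,1),$$
so that $e(n,\beta)=n\,\alpha_0(\beta/n)$. If $c>0$ and $\gamma=c/(1+c)$, the arithmetic–geometric mean inequality gives
$$\gamma-\theta c(1+\gamma)=1+3\theta-2\theta(1+c)-\frac{1+\theta}{1+c}\le\alpha_0(\theta), \tag{3}$$
with equality when $\theta=1/(2(1+c)^2-1)$.

**Theorem 2.** *Let $0<\theta\le1$ and $\alpha>\alpha_0(\theta)$. There is a constant $C_0=C_0(n,\theta,\alpha)$ such that every finite separated set $Z\subset K$ satisfies*
$$\sum_{x\in Z}(\operatorname{vol}E(x))^\alpha\le C_0\,r^{\theta n}(\operatorname{vol}K)^\alpha .$$

Integrality plays no role in this theorem. Its proof takes four lemmas. Lemma 2 shows that one inequality can be nearly tight on only a few cells. Lemma 3 shows that if there are many cells, then many inequalities are nearly tight on a typical cell. Lemma 4 compares these two facts.

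We use the classical fact that a convex body $Q\subset\mathbb R^d$ with centroid $o$ satisfies
$$Q-o\subset-d(Q-o). \tag{4}$$
Call an affine function *valid* for $Q$ if it is nonnegative on $Q$ and not identically zero.

**Lemma 1.** *Let $Q\subset\mathbb R^d$ be a convex body and let $h>0$.*

(i) *The sets $\{y\in Q:s(y)\le h\max_Qs\}$, for all valid $s$, lie in a single set of volume at most $Ch\operatorname{vol}Q$.*

(ii) *The set $Q^*=\{g:|g^T(y-y')|\le1\text{ for all }y,y'\in Q\}$ has volume at most $4^d/\operatorname{vol}Q$.*

**Proof.** (i) Put $\lambda=2(d+1)h$. We may assume $\lambda<1$. By (4), every valid $s$ has $s(o)\ge\max_Qs/(d+1)$. Hence $s\ge2h\max_Qs$ on $\lambda o+(1-\lambda)Q$. The rest of $Q$ has volume $(1-(1-\lambda)^d)\operatorname{vol}Q\le d\lambda\operatorname{vol}Q$.

(ii) Take a simplex of largest volume in $Q$, with a vertex $y_0$ and edge vectors $\xi_1,\dots,\xi_d$ at $y_0$. By maximality and Cramer's rule, $Q\subset y_0+\sum_i[-1,1]\xi_i$. Also $Q^*\subset\{g:|g^T\xi_i|\le1\text{ for all }i\}$. The volumes of these two parallelepipeds have product $4^d$. $\square$

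For the next three lemmas, fix $u>0$ and a nonempty finite separated set $Z$ with $u\le\operatorname{vol}E(x)<2u$ for all $x\in Z$. Put $W=\operatorname{vol}K/u$. For nonempty $Y\subset Z$, define
$$Q(Y)=\operatorname{conv}\bigcup_{x\in Y}\bar E(x),\qquad v(Y)=\frac{\operatorname{vol}Q(Y)}u,\qquad w_j(Y)=\max_{x\in Y}s_j(x).$$
Then $1\le v(Y)\le W$. By (2), each $s_j$ is valid for $Q(Y)$, and
$$w_j(Y)\le\max_{Q(Y)}s_j\le\tfrac32w_j(Y). \tag{5}$$
Apply Lemma 1(i) to $Q(Z)$ with $h=\frac32s_j(x)/w_j(Z)$. The set it provides contains $E(x)$, so $w_j(Z)/s_j(x)\le CW$. We may therefore fix an integer $\Lambda$ with
$$2\le\Lambda\le C\log(2W),\qquad w_j(Z)/s_j(x)<2^\Lambda\quad\text{for all }x\in Z\text{ and all }j. \tag{6}$$

Let $0<\gamma<1$ and $c=\gamma/(1-\gamma)$. Call $Y$ *$\gamma$-spread* if
$$|Y'|/v(Y')^\gamma\le|Y|/v(Y)^\gamma\qquad\text{for every nonempty }Y'\subset Y.$$
For such a set and $h>0$, put $Y(j,h)=\{x\in Y:s_j(x)\le hw_j(Y)\}$. Given $\eta>0$, call $Y(j,h)$ *crowded* if $|Y(j,h)|>(h/\eta)^c|Y|$.

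The next proof uses the cap covering technique of Ewald, Larman and Rogers [9] and Bárány and Larman [4].

**Lemma 2.** *If $Y$ is $\gamma$-spread and $h,\eta>0$, then the crowded sets among $Y(1,h),\dots,Y(r,h)$ together contain at most $C\eta|Y|$ points.*

**Proof.** Write $Q=Q(Y)$ and $\kappa=(h/\eta)^{1/(1-\gamma)}$. Call $j$ crowded if $Y(j,h)$ is. For such $j$, let $z_j$ be the centroid of $Q_j=Q(Y(j,h))$, and put
$$H_j=(Q-z_j)\cap(z_j-Q)=\{\xi:|\nabla s^T\xi|\le s(z_j)\text{ for all }s\text{ valid for }Q\}.$$
Since $Y$ is $\gamma$-spread, $\operatorname{vol}Q_j\ge\kappa\operatorname{vol}Q$. By (4), $Q_j\subset z_j+dH_j$. Hence
$$\operatorname{vol}H_j\ge d^{-d}\kappa\operatorname{vol}Q. \tag{7}$$

Choose a maximal set $I$ of crowded indices for which the bodies $z_i+\frac12H_i\subset Q$ are pairwise disjoint. On $z_i+H_i$, (5) gives $s_i\le2s_i(z_i)\le3h\max_Qs_i$. By Lemma 1(i),
$$\sum_{i\in I}\operatorname{vol}H_i\le Ch\operatorname{vol}Q. \tag{8}$$

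For every crowded $j$ there is $i\in I$ such that $z_j+\frac12H_j$ meets $z_i+\frac12H_i$. Evaluating a valid $s$ at a common point gives $0\le s(z_j)\le3s(z_i)$. Thus $z_j-z_i\in2H_i$ and $H_j\subset3H_i$, and so $Q_j\subset z_i+(3d+2)H_i$.

Since $Y$ is $\gamma$-spread, the number of $x\in Y$ with $\bar E(x)\subset z_i+(3d+2)H_i$ is at most
$$C|Y|\Big(\frac{\operatorname{vol}H_i}{\operatorname{vol}Q}\Big)^\gamma\le C|Y|\,\kappa^{\gamma-1}\frac{\operatorname{vol}H_i}{\operatorname{vol}Q},$$
where we used (7). Sum over $i\in I$, and use (8) and $\kappa^{\gamma-1}=\eta/h$. $\square$

The next lemma counts cells in the dual space. Polarity has been used in a related way to count Macbeath regions by Arya, Arya, da Fonseca and Mount [3].

**Lemma 3.** *To each $x\in Z$ one can attach a random set $J$ of $d$ indices, whose distribution does not depend on $Y$, such that the following holds. If $Y\subset Z$ is nonempty, $x$ is uniform in $Y$, and $A>0$, then*
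$$\Pr\Big[\prod_{j\in J}\frac{w_j(Y)}{s_j(x)}\le A\Big]\le\frac{C\Lambda^dA}{|Y|\,v(Y)} .$$

**Proof.** At each vertex of the polytope $\bar K$, consider the cone generated by the $g_j$ for which $s_j$ vanishes there. Triangulate it using only these generators. This gives a family $\mathcal T$ of $d$-sets whose cones $\operatorname{cone}(g_j:j\in J)$ cover $\mathbb R^d$ and have disjoint interiors. For $x\in Z$, put
$$G(x)=\Big\{\sum_{i\in B(x)}\lambda_i\frac{g_i}{s_i(x)}:1\le\lambda_i\le2\Big\}.$$
Then $\operatorname{vol}G(x)=D(x)\ge n^{-d}/(2u)$. Choose $\ell$ uniformly in $G(x)$, and let $J\in\mathcal T$ be the set whose cone contains $\ell$. It is almost surely unique.

We first show that each vector $\ell$ lies in at most $C$ of the sets $G(x)$. Put $\phi(y)=\ell^Ty-\min_{z\in\bar K}\ell^Tz$. Suppose that $\ell\in G(x)$, with coefficients $\lambda_i$. The function $\psi=\sum_{i\in B(x)}\lambda_is_i/s_i(x)$ has gradient $\ell$, is nonnegative on $\bar K$, and satisfies $\psi(x)\le2d$. So $\psi-\phi$ is a constant in $[0,2d]$, and
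$$\phi(x)\le2d. \tag{9}$$
If also $\ell\in G(y)$, then $\phi(y)\le2d$ and $\psi(y)\le4d$. By (1), $|s_j(y)/s_j(x)-1|\le4d^2$ for all $j$. Exchanging $x$ and $y$ gives $s_j(y)\ge s_j(x)/(5d^2)$.

In the norm $\|\xi\|=\max_j|g_j^T\xi|/s_j(x)$, all such points $y\in Z$ are therefore within distance $4d^2$ of $x$. Since no two are close, their mutual distances are at least $(\tau-1)/(5d^2)$. Comparing volumes of balls shows that there are at most $C$ of them. Consequently, when $x$ is uniform in $Y$, the density of $\ell$ is at most $Cu/|Y|$.

Now write $\ell=\sum_{j\in J}t_jg_j$ with $t_j\ge0$. The $s_j$, $j\in J$, vanish at a common vertex, so $\phi=\sum_{j\in J}t_js_j$. By (9), $t_j\le2d/s_j(x)$. Put $k_j=\lfloor\log(w_j(Y)/s_j(x))\rfloor$, which lies in $\{0,\dots,\Lambda-1\}$ by (6). On the event in the lemma,
$$0\le t_j\le\frac{4d\,2^{k_j}}{w_j(Y)}\quad(j\in J),\qquad\prod_{j\in J}2^{k_j}\le A .$$
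Taking the union over all $J$ and $(k_j)$, we see that $\ell$ lies in a fixed set of volume at most
$$\Lambda^d(4d)^dA\sum_{J\in\mathcal T}\big|\det(g_j/w_j(Y))_{j\in J}\big| .$$
The simplices with vertices $0$ and $g_j/w_j(Y)$, $j\in J$, have disjoint interiors. By (5), they lie in $\frac32Q(Y)^*$. By Lemma 1(ii), the last sum is thus at most $C/(u\,v(Y))$. Multiplying by the bound on the density proves the lemma. $\square$

We now split $Z$ into spread sets, for an increasing sequence of exponents. A similar selection of convex subsets of maximal density is used by Wang and Zahl [16].

**Lemma 4.** *For $0<\theta\le1$ and every integer $L\ge1$, there is $C_1=C_1(n,\theta,L)$ such that*
$$|Z|\le\Lambda^{C_1}\,W^{\alpha_0(\theta)+2/L}\,r^{\theta d}.$$

**Proof.** Put $c_p=p/(\theta L)$ and $\gamma_p=c_p/(1+c_p)$ for $p=1,\dots,L$. We construct partitions $\Pi_0=\{Z\},\Pi_1,\dots,\Pi_{L+1}$ of $Z$, each refining the previous one.

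To obtain $\Pi_p$ for $1\le p\le L$, take each part of $\Pi_{p-1}$. Repeatedly remove from what is left of it a nonempty subset $Y$ that maximizes $|Y|/v(Y)^{\gamma_p}$. The removed sets are the parts of $\Pi_p$, and each is $\gamma_p$-spread. Let $\Pi_{L+1}$ consist of the singletons.

Choose $x$ uniformly in $Z$, and choose $J$ as in Lemma 3. Let $Y_p$ be the part of $\Pi_p$ containing $x$. Given $Y_p$, the point $x$ is uniform in $Y_p$. For $\eta>0$ and $1\le p\le L$, consider the following conditions.

(a) $|Y_p|/v(Y_p)^{\gamma_p}\ge\eta\,|Y_{p-1}|/v(Y_{p-1})^{\gamma_p}$.

(b) $\prod_{j\in J}w_j(Y_p)/s_j(x)\ge\eta\Lambda^{-d}|Y_p|\,v(Y_p)$.

(c) The point $x$ lies in no crowded set $Y_p(j,2^{-k})$ with $k\in\{0,\dots,\Lambda-1\}$. Here crowdedness refers to $c_p$ and $\eta$.

As long as at least $\eta|Y_{p-1}|$ points of $Y_{p-1}$ remain, the remainder itself satisfies the inequality in (a), and hence so does the set removed. Thus (a) fails with probability at most $\eta$. By Lemma 3, (b) fails with probability at most $C\eta$. By Lemma 2, (c) fails with probability at most $C\Lambda\eta$. Take $\eta=1/(C'L\Lambda)$ with $C'=C'(n)$ large enough. Then (a)–(c) hold for all $p$ with probability at least $3/4$.

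Fix an index $j$ and a sequence $k\in\{0,\dots,\Lambda-1\}^L$. Let $\mathcal E_p$ be the event that $Y_p(j,2^{-k_p})$ is not crowded and contains $Y_{p+1}$. The events $\mathcal E_1,\dots,\mathcal E_{p-1}$ are determined by $Y_p$, and $\Pr[\mathcal E_p\mid Y_p]\le(2^{-k_p}/\eta)^{c_p}$. So all $L$ events occur with probability at most
$$\pi(k)=\prod_{p=1}^L(2^{-k_p}/\eta)^{c_p}.$$
The probability that this happens for some pair $(j,k)$ with $\pi(k)\le1/(4r\Lambda^L)$ is at most $1/4$. Fix an outcome for which it happens for no such pair, and for which (a)–(c) hold for all $p$.

Put $\sigma_{jp}=\log(w_j(Y_p)/s_j(x))$, so that $\sigma_{j,L+1}=0$. For any $j$, take $k_p=\lfloor\sigma_{jp}-\sigma_{j,p+1}\rfloor$. Then $x\in Y_{p+1}\subset Y_p(j,2^{-k_p})$, so by (c) all the events $\mathcal E_p$ occur. Hence $\pi(k)>1/(4r\Lambda^L)$. Taking logarithms and summing by parts, we obtain for every $j$
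$$\frac1{\theta L}\sum_{p=1}^L\sigma_{jp}=\sum_{p=1}^Lc_p(\sigma_{jp}-\sigma_{j,p+1})\le\log r+O(\log\Lambda). \tag{10}$$
The implied constants in this proof depend only on $n$, $\theta$ and $L$.

Put $\delta_q=\log v(Y_{q-1})-\log v(Y_q)\ge0$ for $q=1,\dots,L$. Since $1\le v\le W$, we have $\sum_q\delta_q\le\log W$ and $\log v(Y_p)\ge\sum_{q>p}\delta_q$. By (a) and then (b), for each $p=1,\dots,L$,
$$
\begin{aligned}
\log|Z|&\le\log|Y_p|+\sum_{q\le p}\gamma_q\delta_q+O(\log\Lambda)\\
&\le\sum_{j\in J}\sigma_{jp}-\sum_{q>p}\delta_q+\sum_{q\le p}\gamma_q\delta_q+O(\log\Lambda).
\end{aligned}
$$
Average over $p$. By (10), the first sum contributes at most $\theta d\log r+O(\log\Lambda)$. By (3), the coefficient of $\delta_q$ is
$$\gamma_q-(1+\gamma_q)\frac{q-1}L\le\gamma_q-\theta c_q(1+\gamma_q)+\frac2L\le\alpha_0(\theta)+\frac2L .$$
Hence $\log|Z|\le\theta d\log r+(\alpha_0(\theta)+2/L)\log W+O(\log\Lambda)$. $\square$

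**Proof of Theorem 2.** Choose $L$ with $\alpha_0(\theta)+2/L<\alpha$. For $i=0,1,\dots$, apply Lemma 4 with $u=2^{-i}\operatorname{vol}K$ to the points of $Z$ whose cells have volume in $[u,2u)$, if there are any. By (6), the sum in the theorem is at most
$$r^{\theta n}(2\operatorname{vol}K)^\alpha\sum_{i\ge0}\big(C(i+1)\big)^{C_1}2^{-i(\alpha-\alpha_0(\theta)-2/L)} .$$
The series converges. $\square$

## 3. A Branch and Bound algorithm

From now on $n$ is fixed. We use the following known results.

**(T1)** (Lenstra [14].) An integer solution of a rational system of linear inequalities in a fixed number of variables can be found, or shown not to exist, in polynomial time.

**(T2)** (Ari and Hildebrand [2, Theorem 1.1]; independently Wei [17, Theorem 1.1].) In fixed dimension, a rational quadratic polynomial can be minimized exactly over the integer points of a bounded rational polyhedron in polynomial time.

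**(T3)** (Frank and Tardos [10].) Given $w\in\mathbb Q^k$ and a positive integer $N$, one can compute $\bar w\in\mathbb Z^k$ with $\|\bar w\|_\infty\le2^{4k^3}N^{k(k+2)}$ such that $w^Tz$ and $\bar w^Tz$ have the same sign for all $z\in\mathbb Z^k$ with $\|z\|_1<N$. The algorithm runs in polynomial time, and its number of arithmetic operations is polynomial in $k$ and $\log N$.

**(T4)** (Deterministic $\varepsilon$-nets for halfspaces; Matoušek [15].) Fix $\rho\ge2$. Given $k$ affine functions on $\mathbb R^n$, one can select at most $C\rho\log\rho$ of them with $O(k)$ operations so that the following holds. At any point where all selected functions are positive, at most $k/\rho$ of the given functions are nonpositive.

**(T5)** (Cook, Hartmann, Kannan and McDiarmid [7].) The integer hull of a polyhedron in $\mathbb R^n$ given by $k$ rational inequalities, each of encoding length at most $\varphi$, has at most $2k^n(6n^2\varphi)^{n-1}$ vertices.

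We first preprocess the problem. Translate $X$ so that every $x_i^L=0$. Apply (T3) with a suitable $N=V^{O(1)}$ to each vector $(a_j,-b_j)$ and to the coefficient vector of $f$. The relevant vectors $z$ are $(x,1)$, and the differences of the vectors of monomials at two points of $X\cap\mathbb Z^n$. This preserves the feasible integer points and the order of their objective values, and leaves coefficients with $O(\log V)$ bits. Then remove repeated constraints by radix sort, so that $m\le V^{O(1)}$. The preprocessing takes $m(\log2V)^{O(1)}$ operations.

Put $\bar s_j(y)=b_j+1-a_j^Ty$. An integer point satisfies the $j$th constraint exactly when $\bar s_j>0$ there.

A *node* is a triple $(F,\Delta,\mathcal A)$ with the following properties.

- $F$ is an affine subspace of $\mathbb R^n$. The set $\Delta\subset F$ is bounded, and is defined in $F$ by at most $2n$ strict linear inequalities with integer coefficients.
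- The set $\Delta\cap\mathbb Z^n$ is nonempty, lies in $X$, and has affine hull $F$.
- $\mathcal A\subset\{1,\dots,m\}$, and $\bar s_j>0$ on $\Delta$ for every $j\notin\mathcal A$.

We identify $F$ with $\mathbb R^d$ by an affine bijection that takes $F\cap\mathbb Z^n$ to $\mathbb Z^d$, and measure volumes in these coordinates. A single point has volume $1$. The *root* has
$$F=\operatorname{aff}X,\qquad\Delta=\{y\in F:-1<2y_i<2x_i^U+1\text{ for all }i\},\qquad\mathcal A=\{1,\dots,m\}.$$
Its volume is $V$.

The algorithm depends on a constant integer $\rho\ge2$, chosen in the proof of Theorem 4. It branches on a small sample of the constraints, following the divide-and-conquer scheme of Clarkson [6].

**The Branch and Bound algorithm**

**Step 1:** Preprocess the problem. Set $f^*=+\infty$, and start a list with the root.

**Step 2:** If the list is empty, stop. In that case, report infeasibility if $f^*=+\infty$, and otherwise output $x^*$ in the original coordinates. If the list is nonempty, remove a node $(F,\Delta,\mathcal A)$ from it.

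**Step 3:** Using (T2), find a minimizer $x'$ of $f$ on $\Delta\cap\mathbb Z^n$.

3.1: If $f(x')\ge f^*$, go to Step 2.

3.2: If $x'$ satisfies the constraints in $\mathcal A$, set $x^*=x'$ and $f^*=f(x')$, and go to Step 2.

3.3: If $\Delta$ is a single point, go to Step 2.

**Step 4:** Apply (T4), with parameter $2^n\rho$, to the functions $\bar s_j$, $j\in\mathcal A$. Let $K$ be the part of $\Delta$ where all selected functions are positive. Apply the branch method of Section 2 to $K$, using the selected functions and those defining $\Delta$. If $K$ contains no integer point, there are no cells.

**Step 5:** For each cell $E$, add to the list the child $(F',\Delta',\mathcal A')$ given by
$$F'=\operatorname{aff}(E\cap\mathbb Z^n),\qquad\Delta'=E\cap F',$$
$$\mathcal A'=\{j\in\mathcal A:\bar s_j\le0\text{ at some vertex of }\bar E\}.$$
Go to Step 2.

**Remark 1.** The cell $E(x)$ is defined in $F$ by the inequalities
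$$s_i(x)\pm2n\big(s_i(y)-s_i(x)\big)>0,\qquad i\in B(x), \tag{11}$$
which have integer coefficients. It contains the integer point $x$ and lies in $\Delta$. Each $\bar s_j$ with $j\in\mathcal A\setminus\mathcal A'$ is positive on it by convexity. So every child is a node.

**Remark 2.** The subspace $F'$ can be found with $O(n^2)$ calls to (T1). Start from the center $x$. For each equation $p^Ty=p_0$ in an integer description of the affine hull of the points found so far, look for an integer point of $E$ with $p^Ty\ge p_0+1$ or $p^Ty\le p_0-1$. Each success increases the dimension.

**Theorem 3.** *The algorithm terminates and solves $(QP)_I$. A node at depth $i$ has $|\mathcal A|\le m\rho^{-i}$, and such a node exists only if $\rho^{i-1}\le m$.*

**Proof.** By Theorem 1, the vertices of $\bar E$ lie in $K$. There are at most $2^n$ of them. By (T4), each contributes at most $|\mathcal A|/(2^n\rho)$ indices to $\mathcal A'$, so $|\mathcal A'|\le|\mathcal A|/\rho$. A node with $\mathcal A=\emptyset$ is deleted in Step 3. This proves the second sentence, and hence termination.

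The points recorded in Step 3.2 are feasible by the definition of a node. A node deleted in Step 3 contains no feasible point of value below $f^*$ at the end of that step. If a node is branched, its feasible integer points lie in $K$, and by Theorem 1 each lies in a child. So the output is correct. $\square$

Theorem 2 controls the children that have the same dimension as their parent. The next lemma controls the others.

**Lemma 5.** *Every node has $\operatorname{vol}\Delta\ge1/n!$, and each of its children has $\operatorname{vol}\Delta'\le n!\operatorname{vol}\Delta$.*

**Proof.** If $F'\ne F$, there is an integer point $z\in\Delta\setminus F'$. Let $k=\dim F'+1$. Choose lattice coordinates on $\operatorname{aff}(F'\cup\{z\})$ in which $F'=\{y_k=0\}$. Then $|z_k|\ge1$, so the pyramid with base $\Delta'$ and apex $z$ has volume at least $\operatorname{vol}\Delta'/k$. This pyramid lies in $\Delta$. Repeating the construction until $F$ is reached proves the second claim. Starting from one integer point in place of $\Delta'$ proves the first. $\square$

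**Theorem 4.** *Fix $n$, $\beta\in(0,n]$ and $\varepsilon>0$. For a suitable constant $\rho$, the algorithm generates*
$$O\big(m^\beta M^{e(n,\beta)+\varepsilon}\big)$$
*nodes. If $\beta\ge1$, the same bound holds for the number of arithmetic operations. In particular, $(QP)_I$ can be solved deterministically with*
$$O\big(m\,M^{\,n+3-\sqrt{8n+8}+\varepsilon}\big)$$
*operations. The implied constants depend only on $n$, $\beta$ and $\varepsilon$.*

**Proof.** Choose $\alpha<1$ with $\alpha_0(\beta/n)<\alpha<\alpha_0(\beta/n)+\varepsilon/n$. By continuity, there is $\theta\in(0,\beta/n)$ with $\alpha_0(\theta)<\alpha$. Let $C_0=C_0(n,\theta,\alpha)$ be the constant of Theorem 2. It does not depend on $\rho$. In Step 4, the set $K$ is defined by $r\le C\rho\log\rho$ functions. Since $\theta n<\beta$, we can fix $\rho$ so large that always
$$C_0r^{\theta n}+1\le\rho^\beta. \tag{12}$$

We first bound the work at one node. By Theorem 3, the depth is $O(\log V)$. Passing from $s_i$ to the functions in (11) multiplies the maximum absolute value on $[0,V]^n$ by at most $4n+1$. So all defining functions have coefficients of size $V^{O(1)}$, and we may take $U=V^{O(1)}$ in the branch method. Each subspace $F$ is spanned by integer points of $X$. Its equations and lattice coordinates can therefore be computed in time $(\log2V)^{O(1)}$, using the Hermite normal form.

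Since $r$ is bounded by a constant, the branch method makes at most $R=(\log2V)^{O(1)}$ calls to (T1), and a node has at most $R$ children. Step 3 calls (T2) on a polytope given by at most $4n$ inequalities, with each strict inequality $s>0$ written as $s\ge1$. Hence a node costs
$$(1+|\mathcal A|)(\log2V)^{O(1)} \tag{13}$$
operations.

Next we count the nodes. Give a node the weight
$$\Phi=(n!\,R)^{\dim F}(\operatorname{vol}\Delta)^\alpha .$$
Its children with $F'=F$ are cells of a separated subset of $K\subset\Delta$. By Theorem 2, their total weight is at most $C_0r^{\theta n}\Phi$. By Lemma 5, each other child has weight at most $\Phi/R$, so these have total weight at most $\Phi$. By (12), all children together have weight at most $\rho^\beta\Phi$.

The root has weight at most $(n!\,R)^nV^\alpha$, and every node has weight at least $1/n!$. So the number of nodes at depth $i$ is at most
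$$\rho^{\beta i}V^\alpha(\log2V)^{O(1)}. \tag{14}$$
Since $\rho^i\le\rho m$, the total number is at most $m^\beta V^\alpha(\log2V)^{O(1)}$.

Finally, let $\beta\ge1$. At depth $i$ we have $1+|\mathcal A|\le(\rho+1)m\rho^{-i}$. By (13) and (14), the work at this depth is at most
$$m\rho^{(\beta-1)i}V^\alpha(\log2V)^{O(1)}\le m^\beta V^\alpha(\log2V)^{O(1)}.$$
There are $O(\log V)$ depths, and the preprocessing also fits within this bound. Since $n\alpha<e(n,\beta)+\varepsilon$, the logarithmic factors are absorbed. The last claim follows from $e(n,1)=n+3-\sqrt{8n+8}$. $\square$

We now compare the algorithm with complete enumeration. If $m$ is polynomial in $M$ and $n$ is not too small, the algorithm saves a power of $V$ that does not depend on $n$.

**Theorem 5.** *Fix $\mu>0$ and $\varepsilon>0$, and put*
$$\gamma=\frac{\sqrt{\mu^2+6\mu+1}-\mu-1}2 .$$
*Then $\gamma<1-2/(\mu+3)$. For every fixed $n\ge2(1-\gamma)^{-2}-1$, problems with $m=O(M^\mu)$ can be solved with $O(V^{\gamma+\varepsilon})$ arithmetic operations. For $\mu=1$ and $n\ge5$, this is $O(V^{\sqrt2-1+\varepsilon})$.*

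**Proof.** The number $\gamma\in(0,1)$ satisfies $\gamma(1+\gamma)=\mu(1-\gamma)$. With $c=\gamma/(1-\gamma)$, we get
$$\mu=c(1+\gamma)=2(1+c)-3+\frac1{1+c}>\frac2{1-\gamma}-3,$$
which gives the first claim. Take $\theta=1/(2(1+c)^2-1)$ and $\beta=\theta n$. The assumption on $n$ gives $1\le\beta\le n$. Equality holds in (3), so
$$m^\beta M^{e(n,\beta)}=O\big(V^{\theta\mu+\alpha_0(\theta)}\big)=O(V^\gamma).$$
Now apply Theorem 4. $\square$

The count of nodes also has a purely geometric consequence.

**Corollary 1.** *For fixed $n$, $\beta\in(0,n]$ and $\varepsilon>0$, the convex hull of the feasible integer points of $(QP)_I$ has $O(m^\beta M^{e(n,\beta)+\varepsilon})$ vertices.*

**Proof.** Omit Step 3, and branch every node unless $\mathcal A=\emptyset$ or $\Delta$ is a point. The count of nodes in Theorem 4 still applies. Each vertex lies in a terminal node. That node is either a single point or contains only feasible integer points, so the vertex is also a vertex of the node's integer hull. By (T5), this hull has $(\log2V)^{O(1)}$ vertices. $\square$

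## 4. Worst-case problems

To state lower bounds, we specify what a Branch and Bound method must produce. Consider a feasible instance with optimal value $f^*$. A *$t$-certificate* is a family of polyhedra, each given by at most $t$ inequalities, such that

- every feasible integer point lies in a member of the family, and
- $f\ge f^*$ on $T\cap X\cap\mathbb Z^n$ for every member $T$.

The boxes deleted in Step 3.1 of Zhu's algorithm form a $2n$-certificate. The nodes deleted in our Steps 3.1 and 3.2 give a $4n$-certificate.

The definition also covers bounding by convex relaxations. Let a node be a polytope $T$, and let $g$ be a differentiable convex function with $g\le f$ on $T$. Suppose that $z$ minimizes $g$ over the real feasible points of $T$, and that $g(z)\ge f^*$. Adding the single inequality $\nabla g(z)^T(y-z)\ge0$ to $T$ keeps all its feasible points and ensures $f\ge f^*$.

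Write $n=k_1+\dots+k_q$. Both problems below have the separable concave form
$$
\begin{array}{ll}\min&\displaystyle\sum_{i=1}^q\big(z_i-|y_i|^2\big)\\[2mm]
\text{s.t.}&2p^Ty_i-|p|^2\le z_i\quad\text{for all }p\in P_i,\quad i=1,\dots,q,\\
&y_i\in P_i,\quad i=1,\dots,q,\end{array} \tag{15}
$$
where $P_i$ is the set of integer points of a cube and $|\cdot|$ is the Euclidean norm. Since $2p^Ty_i-|p|^2=|y_i|^2-|y_i-p|^2$, the constraints say that $z_i\ge|y_i|^2$. In both problems the optimal value is $0$, and the optimal solutions are the points with $z_i=|y_i|^2$ for all $i$.

**Problem 1.** Let all $k_i\ge2$, and choose positive integers $N,N_1,\dots,N_q$ with $N_i^{k_i-1}=N$. Let $P_i=\{1,\dots,N_i\}^{k_i-1}$, and let $z_i$ be an integer variable in $[1,k_iN_i^2]$. There are $m=qN$ constraints and $N^q$ optimal solutions, and
$$V=\Theta(N^\omega),\qquad\omega=\sum_{i=1}^q\frac{k_i+1}{k_i-1}.$$
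For $k_i=2$, this is essentially the parabola construction of Herrmann [13].

**Problem 2.** Let $P_i=\{0,\dots,M-1\}^{k_i}$, so that $X$ is a cube. Let $z_i$ be a constant, equal to the most frequent value of $|p|^2$ on $P_i$. As in Behrend's argument [5], there are at most $k_iM^2$ values, so $z_i$ is attained at least $M^{k_i-2}/k_i$ times. There are $m=\sum_iM^{k_i}$ constraints and $\Omega(M^{n-2q})$ optimal solutions.

**Lemma 6.** *In either problem, a member of a $t$-certificate, $t\ge1$, contains $O(t^n\log^{n-1}V)$ optimal solutions.*

**Proof.** Let $T$ be a member, and let $T_I=\operatorname{conv}(T\cap X\cap\mathbb Z^n)$. Write an optimal solution $x\in T$ as a convex combination $\sum_\nu\lambda_\nu x^\nu$ of vertices of $T_I$, with all $\lambda_\nu>0$. Let $y$ and $y^\nu$ be the vectors of $y$-coordinates of $x$ and $x^\nu$. Then
$$0=f(x)=\sum_\nu\lambda_\nu f(x^\nu)+\sum_\nu\lambda_\nu|y^\nu-y|^2 .$$
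All terms are nonnegative, so $y^\nu=y$ for all $\nu$. An optimal solution is determined by its $y$-coordinates. Hence $T$ contains at most as many optimal solutions as $T_I$ has vertices.

Since $X\cap\mathbb Z^n$ is finite, each inequality of $T$ can be replaced by a rational one with the same solutions in $X\cap\mathbb Z^n$. By (T3), it can then be taken to have $O(\log V)$ bits. Now apply (T5). $\square$

**Theorem 6.** *Fix $n\ge2$. In each of the following cases there are separable concave instances with $M\to\infty$ for which every $t$-certificate with $t=M^{o(1)}$ has at least the stated number of members.*

(i) *If $k\ge2$ divides $n$ and $\beta=2n/(k^2+2k-1)$, the number is $m^\beta M^{e(n,\beta)-o(1)}$.*

(ii) *If $n$ is sufficiently large, the number is $m\,M^{e(n,1)-c_0/\sqrt n}$, where $c_0$ is an absolute constant.*

(iii) *If $X$ is required to be a cube, the number is $m\,M^{n-\sqrt{8n}-3-o(1)}$. For large $M$, this is at least $m\,M^{e(n,1)-6}$.*

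**Proof.** By Lemma 6, the size of a certificate is at least the number of optimal solutions divided by $M^{o(1)}$.

(i) Take Problem 1 with all $k_i=k$. Put $c=(k-1)/2$ and $\gamma=c/(1+c)=(k-1)/(k+1)$. There are $\Theta(V^\gamma)$ optimal solutions, and $m=\Theta(M^\mu)$ with $\mu=k\gamma=c(1+\gamma)$. The number $\theta=\beta/n$ equals $1/(2(1+c)^2-1)$. By the equality case of (3), $m^\beta M^{e(n,\beta)}=\Theta(V^\gamma)$.

(ii) Take Problem 1 with $q=\lceil\sqrt{n/2}\,\rceil$ and with the $k_i$ as equal as possible. Then $|k_i-n/q|<1$ and $\sum_i(k_i-n/q)=0$. Expanding $2/(k_i-1)$ about $k_i=n/q$, the linear terms cancel, and we get
$$\omega=q\,\frac{n+q}{n-q}\big(1+O(n^{-3/2})\big).$$
The implied constants in this expansion and the next are absolute. The number of optimal solutions divided by $m$ is of order $N^{q-1}$, that is, of order $M^{n(q-1)/\omega}$. Moreover,
$$\frac{n(q-1)}\omega=n-\frac nq-2q+2+\frac{2q^2}n+O(n^{-1/2})=n+3-\sqrt{8n}+O(n^{-1/2}).$$
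This equals $e(n,1)+O(n^{-1/2})$.

(iii) Take Problem 2, with $q$ and the $k_i$ chosen by the same rule. Then $m=O(M^{\lceil n/q\rceil})$ and $2q+\lceil n/q\rceil\le\sqrt{8n}+3$. So there are $\Omega(mM^{n-\sqrt{8n}-3})$ optimal solutions. Finally, $n-\sqrt{8n}-3>e(n,1)-6$. $\square$

## 5. Discussions and conclusions

In fixed dimension, branching on the slacks of a small sample of the constraints reduces the exponent in Zhu's bound from $\log_2(2^n-1)$ to $n+3-\sqrt{8n+8}+\varepsilon$. The dependence on $m$ stays linear, and the objective need not be separable. For methods that produce $M^{o(1)}$-certificates, Theorem 6 shows that the exponent $e(n,\beta)$ is exact for the values of $\beta$ in part (i). For $\beta=1$ it is within $O(n^{-1/2})$ of the best possible for general boxes, and within $6$ for cubes.

The lower bounds say nothing about algorithms that do not produce such certificates. The constants in Theorem 4 are very large, and we make no claim about practical performance or about problems in which $n$ grows while $M$ stays bounded. It remains open to find the exact exponent for cubes, and to obtain a comparable saving with constants that grow moderately in $n$.

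## References

[1] G.E. Andrews, A lower bound for the volume of strictly convex bodies with many boundary lattice points, Trans. Amer. Math. Soc. 106 (1963) 270–279.

[2] C. Ari, R. Hildebrand, Bounded integer quadratic programming via symmetric displacement covers, arXiv:2609.17889, 2026.

[3] R. Arya, S. Arya, G.D. da Fonseca, D.M. Mount, Optimal bound on the combinatorial complexity of approximating polytopes, arXiv:1910.14459, 2019.

[4] I. Bárány, D.G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[5] F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Natl. Acad. Sci. USA 32 (1946) 331–332.

[6] K.L. Clarkson, New applications of random sampling in computational geometry, Discrete Comput. Geom. 2 (1987) 195–222.

[7] W. Cook, M. Hartmann, R. Kannan, C. McDiarmid, On integer points in polyhedra, Combinatorica 12 (1992) 27–37.

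[8] A. Del Pia, R. Weismantel, Integer quadratic programming in the plane, in: Proc. 25th ACM–SIAM Symposium on Discrete Algorithms, 2014, pp. 840–846.

[9] G. Ewald, D.G. Larman, C.A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970) 1–20.

[10] A. Frank, É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987) 49–65.

[11] M.X. Goemans, T. Rothvoss, Polynomiality for bin packing with a constant number of item types, J. ACM 67 (2020), Article 38.

[12] A.C. Hayes, D.G. Larman, The vertices of the knapsack polytope, Discrete Appl. Math. 6 (1983) 135–138.

[13] A. Herrmann, Integer quadratic programming is W[1]-hard parameterized by the number of variables, arXiv:2608.17818, 2026.

[14] H.W. Lenstra, Jr., Integer programming with a fixed number of variables, Math. Oper. Res. 8 (1983) 538–548.

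[15] J. Matoušek, Approximations and optimal geometric divide-and-conquer, J. Comput. System Sci. 50 (1995) 203–208.

[16] H. Wang, J. Zahl, Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions, arXiv:2502.17655, 2025.

[17] L. Wei, Integer quadratic programming in fixed dimension is polynomial-time solvable, preprint, 2026.

[18] W. Zhu, A provable better Branch and Bound method for a nonconvex integer quadratic programming problem, J. Comput. System Sci. 70 (2005) 107–117.
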